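# On Linear Preconditioning of Additive Transformation Based Markov Chain Monte Carlo and the Illumination of Convex Bodies in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive Transformation-based Markov Chain Monte Carlo (TMCMC) moves along the $2^d$ sign vectors of $\mathbb R^d$, so its geometric ergodicity depends on the coordinates in which it is run. We ask whether good linear coordinates always exist when the target is super-exponential and its contours approach a fixed symmetric convex shape. A positive answer would imply the Hadwiger–Boltyanski illumination bound for symmetric bodies. We show that the answer is negative. In every large dimension there is an even, real-analytic, strongly log-concave target of this kind for which no linear preconditioner makes additive TMCMC geometrically ergodic, and no mixture of $e^{cd}$ preconditioners does so either. We then determine how many move-types are needed for a suitable preconditioner always to exist. The number lies between $(c\sqrt{d/\log\log d})^d$ and $(200\sqrt d)^d$. If each sign is replaced by an integer in $[-M,M]$, the threshold is $M=d^{1/2+o(1)}$.

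**Keywords:** *Geometric Ergodicity; High Dimension; Illumination; Preconditioning; Random Polytope; Transformation-based Markov Chain Monte Carlo.*

## 1 Introduction

When a Markov Chain Monte Carlo algorithm performs badly, the usual first remedy is a linear change of coordinates. For the Random Walk Metropolis Hastings (RWMH) algorithm, the effect of this remedy is studied by Hird and Livingstone (2023). More is at stake for the additive TMCMC algorithm of Dutta and Bhattacharya (2014). That algorithm has only $2^d$ directions of motion, and the choice of coordinates can decide whether it converges geometrically at all.

Dey and Bhattacharya (2016) studied geometric ergodicity of additive TMCMC for super-exponential targets, adapting the argument of Jarner and Hansen (2000). Their conditions involve the position of the contours relative to the sign vectors. Conditions tied to the coordinate axes also occur for random-scan samplers (Fort *et al.*, 2003). One might expect such conditions to fail only through a poor choice of coordinates, at least when the contours are convex and settle to a single shape. This paper examines that expectation.

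The question leads to the illumination of convex bodies. The Hadwiger–Boltyanski conjecture asserts that every convex body in $\mathbb R^d$ can be illuminated by $2^d$ directions, which is exactly the number of additive move-types; see Bezdek and Khan (2018) for a survey. Gorodzha (2026) has obtained the bound $(2+o(1))^d$. Lassak (1984) illuminated symmetric bodies in $\mathbb R^3$ by four pairs of opposite directions, and Tikhomirov (2017) treated high-dimensional bodies having all the symmetries of the cube. Naszódi (2016) used a random construction to obtain nearly spherical bodies that need exponentially many directions.

In the illumination problem the directions may be chosen freely for each body. For a sampler they are fixed in advance, and only a linear map is chosen. We prove that this restriction raises the required number from exponential to $d^{d/2+o(d)}$, even for symmetric bodies. We know of no earlier work on this quantity, in either the geometric or the Monte Carlo literature.

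In Section 2 we translate geometric ergodicity into illumination. Section 3 contains the main result, the construction of a target for which all linear preconditioners fail. In Section 4 we construct sets of move-types whose size nearly matches the resulting lower bound. Section 5 collects some remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is its unit ball and $\omega_d=\operatorname{vol}B$. The letters $c,C$ denote positive absolute constants, and "$d$ large" means that $d$ exceeds an absolute constant.

### 1.1 Additive TMCMC and linear preconditioning

A *move set* is a finite nonempty set $S\subset\mathbb R^d\setminus\{0\}$ with $S=-S$. Fix a density $g^{(1)}$ on $(0,\infty)$ which is bounded away from zero on every interval $(0,T]$, such as a half-normal density. From the state $x$, the kernel $P_S$ draws a move-type $b$ uniformly from $S$ and an independent $\epsilon\sim g^{(1)}$. It moves to $x+\epsilon b$ with probability
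$$\min\{1,\pi(x+\epsilon b)/\pi(x)\}.$$

Additive TMCMC corresponds to $S_\pm=\{-1,1\}^d$. We also consider the integer move sets
$$S_M=\{-M,\dots,M\}^d\setminus\{0\}.$$
Running $P_S$ in the coordinates $A^{-1}x$, where $A$ is an invertible matrix, is the same as running $P_{AS}$ in the original ones. We call $A$ a *preconditioner*.

### 1.2 Multiplicative and mixture TMCMC

The multiplicative kernel $P^{(2)}$ draws $b$ uniformly from $\{-1,0,1\}^d$ and an independent $\epsilon\sim g^{(2)}$. It proposes $y=(x_i\epsilon^{b_i})_{i\le d}$ and accepts with probability $\min\{1,J\pi(y)/\pi(x)\}$, where $J=|\epsilon|^{\sum b_i}$. We assume that $g^{(2)}$ is supported on $\{\epsilon_0\le|\epsilon|\le1\}$ for some $\epsilon_0>0$, and that it gives positive mass to $(0,1)$. *Mixture TMCMC* is the kernel $pP_{S_\pm}+(1-p)P^{(2)}$, with $0<p<1$.

### 1.3 Target densities

Let $K$ be a convex body with $0$ in its interior, and let $\|x\|_K=\inf\{t>0:x\in tK\}$. We write $\mathcal F(K)$ for the class of densities $\pi\propto e^{-U}$ such that $U$ is convex and continuously differentiable and, for some $q>1$,
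$$\lim_{r\to\infty}r^{-q}U(rx)=\|x\|_K^q\qquad\text{for all }x.\tag{1}$$
By convexity the convergence is uniform on compact sets. Thus the rescaled contours of $\pi$ approach $\partial K$. These densities are super-exponential, because
$$\frac{x'\nabla U(x)}{\|x\|}\ge\frac{U(x)-U(0)}{\|x\|}\to\infty.$$

To construct smooth examples we use Theorem 1 of Azagra (2013): for every convex $W:\mathbb R^d\to\mathbb R$ there is a real-analytic convex $U$ with $W-1\le U\le W$.

### 1.4 Geometric ergodicity

A kernel $P$ is geometrically ergodic if there are $\rho<1$ and a finite function $R$ such that $\|P^n(x,\cdot)-\pi\|_{TV}\le R(x)\rho^n$ for all $n$ and $\pi$-almost all $x$. The next two lemmas restate standard arguments of Roberts and Tweedie (1996) and Jarner and Hansen (2000). In both, $\pi\propto e^{-U}$ belongs to some $\mathcal F(K)$.

**Lemma 1.1.** *Let $P$ be $\pi$-invariant, irreducible and aperiodic, with all compact sets small. Suppose that from $x$ it proposes $Y$ and accepts with probability $\alpha=\min\{1,Je^{-\Delta}\}$, where $\Delta=U(Y)-U(x)$ and $J_0^{-1}\le J\le J_0$ for a constant $J_0$. If there is $\theta>0$ such that*
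$$\liminf_{\|x\|\to\infty}\Pr(\Delta\le-H)\ge\theta\qquad\text{for every }H>0,$$
*then $P$ is geometrically ergodic.*

*Proof.* Put $s=\theta/(4J_0)$ and $V=e^{s(U-\min U)}$, so that
$$PV(x)/V(x)=1+E[\alpha(e^{s\Delta}-1)].$$
When $\Delta>0$, the integrand is at most $J_0e^{-\Delta}s(e^\Delta-1)\le\theta/4$. When $\Delta\le0$, it is nonpositive. If $H\ge\log J_0$ and $e^{-sH}\le1/2$, it is at most $-1/2$ on $\{\Delta\le-H\}$.

Hence $PV\le2V$ everywhere and $\limsup_{\|x\|\to\infty}PV(x)/V(x)\le1-\theta/4$. This is geometric drift to a ball, and Theorem 15.0.1 of Meyn and Tweedie (1993) applies. ∎

**Lemma 1.2.** *Let $P$ be a convex combination of additive kernels whose move sets are contained in a move set $S$. Suppose that for some $v$,*
$$\lim_{r\to\infty}\{U(rv+\epsilon b)-U(rv)\}=\infty\qquad\text{for all }b\in S,\ \epsilon>0.$$
*Then $P$ is not geometrically ergodic.*

*Proof.* If the move-types in use do not span $\mathbb R^d$, the chain stays in a $\pi$-null affine subspace. Otherwise it is irreducible by Appendix A. By dominated convergence, the probability $1-P(x,\{x\})$ of leaving $x$ is continuous in $x$ and tends to zero along $x=rv$. Thus the $\pi$-essential supremum of $P(x,\{x\})$ is one. By Theorem 5.1 of Roberts and Tweedie (1996), this excludes geometric ergodicity. ∎

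## 2 Geometric ergodicity and illumination of the contours

A vector $b$ *illuminates* $v\in\partial K$ if $v+tb\in\operatorname{int}K$ for some $t>0$. A set $S$ illuminates $K$ if every boundary point is illuminated by some member of $S$. This property is unchanged by dilating $K$, or by applying one invertible linear map to both $S$ and $K$.

**Theorem 2.1.** *The kernel $P_S$ is geometrically ergodic for every $\pi\in\mathcal F(K)$ if and only if $S$ illuminates $K$.*

*Proof.* We first record a descent estimate. Fix $t>0$ and $\eta\in(0,1]$. Let $y\in\partial K$, let $z$ range over a bounded set, and suppose that $\|y+tz\|_K\le1-\eta$. By (1), for all large $r$, uniformly in $y$ and $z$, we have $U(ry+rtz)-U(ry)\le-\eta r^q/2$. Convexity then gives
$$U(ry+uz)-U(ry)\le-\frac{u\eta}{2t}\,r^{q-1},\qquad0<u\le rt.\tag{2}$$

Suppose that $S$ illuminates $K$. The open subsets $\{y:\min_{b\in S}\|y+tb\|_K<1\}$ of $\partial K$ increase as $t\downarrow0$ and cover $\partial K$. By compactness there are $t,\eta>0$ such that every $y\in\partial K$ has a move-type $b$ with $\|y+tb\|_K\le1-\eta$. By (2), the limit condition of Lemma 1.1 holds with $\theta=1/\#S$.

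Moreover, $S$ spans $\mathbb R^d$. Otherwise some nonzero linear functional would vanish on $S$, and a point maximizing it over $K$ would not be illuminated. Appendix A now supplies the remaining hypotheses of Lemma 1.1.

Conversely, suppose that $v\in\partial K$ is not illuminated, so that $\|rv+\epsilon b\|_K\ge r$ for all $b\in S$ and $r,\epsilon>0$. Since $-v$ illuminates $v$ and $S=-S$, no $b\in S$ is parallel to $v$. Choose $a$ with $a\operatorname{dist}(b,\mathbb Rv)\ge\|b\|+1$ for all $b\in S$, and put
$$\nu(x)=\|x\|+a\operatorname{dist}(x,\mathbb Rv).$$
Then $\nu(rv+\epsilon b)\ge r\|v\|+\epsilon$. Let $U$ be a smooth convex function within $1$ of $\|x\|_K^3+\nu(x)^2$. It satisfies (1) with $q=3$, and
$$U(rv+\epsilon b)-U(rv)\ge2r\epsilon\|v\|-2.$$
Lemma 1.2 completes the proof. ∎

For comparison, RWMH and mixture TMCMC need no condition on $K$. The RWMH case belongs to the theory of Jarner and Hansen (2000). For the mixture, which Dey and Bhattacharya (2016) treat through the drift of both components, we need to know that the additive component may fail.

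**Theorem 2.2.** *For every $K$ and every $\pi\in\mathcal F(K)$, RWMH with any nonsingular normal proposal is geometrically ergodic. So is mixture TMCMC, in any linear coordinates.*

*Proof.* Write $x=ry$ with $y\in\partial K$. The RWMH increment $z$ lies in $-y+K/2$ with probability bounded below uniformly in $y$. On that event (2) applies with $t=u=1$ and $\eta=1/2$.

The mixture proposes $\epsilon x$ with $0<\epsilon<1$ with probability at least $(1-p)3^{-d}\Pr(0<\epsilon<1)$. Taking $z=-y$, $t=\eta=1$ and $u=(1-\epsilon)r$ in (2) gives $\Delta\le-(1-\epsilon)r^q/2$.

In both cases Lemma 1.1 and Appendix A apply, with $J_0=\epsilon_0^{-d}$ for the mixture. A linear change of coordinates merely replaces $K$ by another convex body. ∎

### 2.1 Discussion on universal move sets

We call a move set $S$ *universal* if for every $K$ there is a preconditioner $A$ such that $P_{AS}$ is geometrically ergodic for all $\pi\in\mathcal F(K)$. By Theorem 2.1, this means that every convex body is illuminated by some linear image of $S$.

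For asymmetric bodies, $S_\pm$ fails for a known reason. The product of a triangle and a $(d-2)$-dimensional cube needs $3\cdot2^{d-2}$ pairs of opposite directions (see Bezdek and Khan, 2018), whereas $S_\pm$ has $2^{d-1}$ pairs.

For symmetric bodies, success of $S_\pm$ would give the conjectured illumination bound $2^d$, and for $d=3$ it does succeed. Indeed, by the compactness argument above, Lassak's four pairs of directions still illuminate after a small perturbation into general position. Any four lines through the origin of $\mathbb R^3$ in general position are a linear image of the diagonals of the cube. We now show that high dimensions are very different.

## 3 Failure of linear preconditioning in high dimensions

We use random polytopes of the type introduced by Gluskin (1981). Two other standard devices enter the proof: Maurey's sampling argument (Pisier, 1981), and the random selection of a submatrix with small row sums, in the spirit of Bourgain and Tzafriri (1987).

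There are two difficulties. The tangent cones at the vertices of the polytope are dependent, and the preconditioners may be arbitrarily ill-conditioned. Steps 2 and 3 of the proof deal with these in turn.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $d$ be large, let $k\ge1$ be an integer, and let $S$ be a move set with*
$$\#S\le\left(\frac{c_0\,d}{\log(k\log d)}\right)^{d/2}.\tag{3}$$
*Then there is a $d$-dimensional polytope $K=-K$ such that, for all invertible matrices $A_1,\dots,A_k$, some $v\in\partial K$ satisfies*
$$v+tA_hb\notin K\qquad\text{for all }t\ne0,\ h\le k,\ b\in S.\tag{4}$$

*Proof.* We take $c_0\le1/8$ and put
$$L=\log(k\log d),\qquad m=kd\lceil\log(kd)\rceil,\qquad N=8m,\qquad n=\lceil d/L\rceil.$$
Since $\#S\ge1$, condition (3) gives $1\le L\le c_0d$. In particular $k\le e^d$ and $n\le2d/L$. Since $\log(kd)\le k\log d$, we also have $N\le16de^{2L}$.

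Let $\xi_1,\dots,\xi_N$ be independent standard normal vectors in $\mathbb R^d$, and let
$$K=\operatorname{conv}\{\pm\xi_1,\dots,\pm\xi_N\}.$$
Almost surely $K$ is $d$-dimensional. For large $d$,
$$\Pr\Big(\max_j\|\xi_j\|>2\sqrt d\Big)\le Ne^{-d/2}<\tfrac12.\tag{5}$$

Call an outcome *bad* if $\max_j\|\xi_j\|\le2\sqrt d$ and there are invertible $A_1,\dots,A_k$ for which none of the points $v=\xi_i$ satisfies (4). A point of $K$ satisfying (4) necessarily lies on $\partial K$. By (5), it therefore suffices to enclose the bad outcomes in an event of probability less than $1/2$.

*Step 1: discretization.* Consider a bad outcome. For each $i$ there are $h_i\le k$, $b_i\in S$ and $t_i\ne0$ such that, with $w_i=A_{h_i}b_i\neq0$,
$$\xi_i+t_iw_i=\sum_ja_{ij}\xi_j,\qquad\sum_j|a_{ij}|\le1.$$
Here $a_{ii}\ne1$, because $t_iw_i\ne0$. Put $\lambda_{ii}=0$ and $\lambda_{ij}=a_{ij}/(1-a_{ii})$ for $j\ne i$. Then
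$$\sum_j|\lambda_{ij}|\le1,\qquad\xi_i-\sum_j\lambda_{ij}\xi_j\in\mathbb Rw_i.$$

Let $\mathcal N\subset\mathbb R^N$ be the set of averages of $n$ elements of $\{0,\pm e_1,\dots,\pm e_N\}$, with repetitions allowed. Its size satisfies
$$\#\mathcal N\le\binom{2N+n}{n}\le\Big(\frac{3eN}{n}\Big)^n\le(48eLe^{2L})^n\le e^{8Ln}\le e^{16d}.\tag{6}$$

Draw $n$ independent vectors, each equal to $\operatorname{sgn}(\lambda_{ij})e_j$ with probability $|\lambda_{ij}|$ and to $0$ with the remaining probability. With the $\xi_j$ held fixed, their average $\mu_i$ satisfies
$$E\Big\|\sum_j(\mu_{ij}-\lambda_{ij})\xi_j\Big\|^2\le\frac{4d}{n}\le4L.$$
We can therefore choose $\mu_i\in\mathcal N$ with $\mu_{ii}=0$ such that the vector $z_i=\xi_i-\sum_j\mu_{ij}\xi_j$ obeys
$$\|z_i\|\le4\sqrt d,\qquad\operatorname{dist}(z_i,\mathbb RA_{h_i}b_i)\le2\sqrt L.\tag{7}$$

*Step 2: removing the dependence.* Select each index in $\{1,\dots,N\}$ independently with probability $1/4$. Given that $i$ is selected, the sum of $|\mu_{ij}|$ over selected $j$ has mean at most $1/4$, since $\mu_{ii}=0$. By Markov's inequality, this sum is at most $1/2$ with conditional probability at least $1/2$. The expected number of selected indices with this property is at least $N/8=m$. Hence there is a set $I$ such that
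$$\#I=m,\qquad\sum_{j\in I}|\mu_{ij}|\le\tfrac12\quad\text{for all }i\in I.\tag{8}$$

Call $(I,(\mu_i,h_i,b_i)_{i\in I})$ a *record* if $\mu_i\in\mathcal N$, $h_i\le k$, $b_i\in S$ and (8) holds. The collection of all records is deterministic. By (6), its size is at most
$$2^{8m}(e^{16d}k\,\#S)^m\le e^{18dm}(\#S)^m.\tag{9}$$

Now fix a record, and regard $(z_i)_{i\in I}$ as a random vector in $\mathbb R^{dm}$. By (8), every eigenvalue of $\Gamma=(\mu_{ij})_{i,j\in I}$ has modulus at most $1/2$, so $|\det(\mathrm{Id}-\Gamma)|\ge2^{-m}$. Conditionally on $(\xi_j)_{j\notin I}$, the vector $(z_i)_{i\in I}$ is an affine image of a standard normal vector, with linear part $(\mathrm{Id}-\Gamma)\otimes\mathrm{Id}_d$. Its density is therefore bounded by
$$(2\pi)^{-dm/2}\,2^{dm}\le1.\tag{10}$$

*Step 3: treating all preconditioners at once.* Keep the record fixed. Let $Z\subset\mathbb R^{dm}$ be the set of tuples $(z_i)_{i\in I}$ which satisfy (7) for some invertible $A_1,\dots,A_k$. We cover $Z$ by a set of small volume.

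Write $w_{i,p}$ for the $p$-th coordinate of $w_i=A_{h_i}b_i$. Consider the following linear forms in $(A_1,\dots,A_k)\in\mathbb R^{kd^2}$:
$$d\,w_{i,p}-\ell\,w_{i,p'},\qquad i\in I,\quad1\le p,p'\le d,\quad\ell\in\{-d,\dots,d\}.$$
There are $H=md^2(2d+1)$ of them.

The maximal number $F(H,D)$ of patterns in $\{-,0,+\}^H$ taken by $H$ linear forms on $\mathbb R^D$ is at most $(2H+1)^D$. Indeed, a new form splits a cell into at most three parts, and it does so only if its kernel is a hyperplane meeting that cell. This gives $F(H,D)\le F(H-1,D)+2F(H-1,D-1)$, and the bound follows by induction. For large $d$ we have $2H+1\le(kd)^5$, so our forms take at most
$$(kd)^{5kd^2}\le e^{5dm}\tag{11}$$
patterns.

Suppose that two tuples of invertible matrices have the same pattern. Fix $i\in I$, and let $w,\tilde w$ be the corresponding values of $w_i$. The forms with $\ell=\pm d$ show that an index $p'$ maximizing $|w_{p'}|$ also maximizes $|\tilde w_{p'}|$. The forms with $\ell=0$ show that $w_{p'}$ and $\tilde w_{p'}$ have the same sign.

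Put $u=w/w_{p'}$ and $\tilde u=\tilde w/\tilde w_{p'}$. For each $p$, the numbers $u_p,\tilde u_p\in[-1,1]$ compare in the same way with every $\ell/d$, so they differ by at most $1/d$. Thus $\|u-\tilde u\|\le d^{-1/2}$, while $\|u\|\ge1$. If $\|z\|\le4\sqrt d$, the orthogonal projection of $z$ onto $\mathbb Rw$ is $tu$ with $|t|\le4\sqrt d$. Consequently
$$\operatorname{dist}(z,\mathbb R\tilde w)\le\operatorname{dist}(z,\mathbb Rw)+4.$$

Choose one tuple of invertible matrices for each pattern attained by such tuples. By (11) and the last inequality, $Z$ is covered by at most $e^{5dm}$ products of $m$ cylinders, each of length $8\sqrt d$ and radius $2\sqrt L+4\le6\sqrt L$. Since $\omega_j\le(2\pi e/j)^{j/2}$ and $6\sqrt{2\pi e}<25$, for large $d$ each cylinder has volume at most
$$8\sqrt d\,\omega_{d-1}(6\sqrt L)^{d-1}\le\big(25\sqrt{L/d}\big)^d.\tag{12}$$

*Step 4: conclusion.* For every bad outcome there is a record whose vector $(z_i)_{i\in I}$ lies in the cover constructed for that record. By (9)–(12) and (3), this event has probability at most
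$$e^{18dm}(\#S)^m\,e^{5dm}\big(25\sqrt{L/d}\big)^{dm}\le\big(25e^{23}\sqrt{c_0}\big)^{dm}.$$
This is less than $1/2$ when $c_0$ is a sufficiently small absolute constant. ∎

Property (4) is stronger than a failure of illumination, since it also excludes motion along the boundary. This allows a single target to serve against all preconditioners.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, there is an even, real-analytic, strongly log-concave density $\pi\in\mathcal F(K)$ such that, for all preconditioners $A_1,\dots,A_k$, no convex combination of $P_{A_1S},\dots,P_{A_kS}$ is geometrically ergodic.*

*In particular, for every large $d$ there is such a density for which additive TMCMC is not geometrically ergodic in any linear coordinates, and neither is any mixture of at most $e^{cd}$ preconditioned additive TMCMC kernels.*

*Proof.* Let $U_0$ be real-analytic, convex and within $1$ of $\|x\|_K^3$. Put
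$$U(x)=\tfrac12\{U_0(x)+U_0(-x)\}+\|x\|^2.$$
This function is even, real-analytic and strongly convex, and it satisfies (1) with $q=3$.

Given $A_1,\dots,A_k$, take $v$ as in (4), and let $w\in\bigcup_hA_hS$. The function $t\mapsto\|v+tw\|_K$ is convex and piecewise linear. It equals $1$ at $t=0$ and exceeds $1$ for $t>0$. Hence it is at least $1+\kappa t$ for some $\kappa>0$ and all $t>0$. For each $\epsilon>0$ it follows that
$$U(rv+\epsilon w)-U(rv)\ge3\kappa\epsilon r^2-2r\epsilon\|v\|\|w\|-2\longrightarrow\infty.$$
Lemma 1.2 gives the first assertion. For the second, note that $S_\pm$ satisfies (3) with $k=\lfloor e^{c_0d/5}\rfloor$ when $d$ is large. ∎

This target is super-exponential, and its contours contain no line segments. It therefore meets the standing assumptions of Theorem 2.1 of Dey and Bhattacharya (2016) in all linear coordinates. By Theorem 2.2 above, RWMH and mixture TMCMC are geometrically ergodic for it.

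The number $e^{cd}$ is optimal apart from the value of $c$. Every convex body is illuminated by at most $C^d$ directions, and each of these belongs to some linear image of $S_\pm$.

## 4 The number of move-types required for geometric ergodicity

Let $N_d$ be the smallest size of a universal move set in $\mathbb R^d$, and let $M_d$ be the smallest $M$ for which $S_M$ is universal. We bound both from above by finding a linear image of $K$ whose lattice translates cover space.

Let $\phi_s$ denote the $N(0,s^2\mathrm{Id}_d)$ density. For a lattice $\Lambda$ of determinant one, with dual lattice $\Lambda^*$, Poisson summation gives
$$\Theta_\Lambda(s):=\sum_{z\in\Lambda}\phi_s(z)=\sum_{w\in\Lambda^*}e^{-2\pi^2s^2\|w\|^2}.\tag{13}$$
In particular, $\Theta_\Lambda$ is decreasing. Let $G$ be a $d\times d$ matrix of independent standard normal variables. The following lemma is proved in Appendix B.

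**Lemma 4.1.** *Let $d$ be large and $1\le r\le d$. Suppose that $\Lambda$ has determinant one, has no nonzero vector of length less than one, and satisfies $\Theta_\Lambda(r)\le5/4$. Let $K$ be a convex body with $\operatorname{vol}K=\operatorname{vol}(2rB)$. Then, with probability at least $1/4$, the body $GK$ is illuminated by the nonzero points of $\Lambda\cap2G(K-K)$.*

We also use three classical facts about the symmetric body $D=K-K$; see Artstein-Avidan *et al.* (2015).

* (Rogers–Shephard.) $\operatorname{vol}D\le4^d\operatorname{vol}K$.
* (John.) After a volume-preserving linear map, $aB\subset D\subset a\sqrt d\,B$ for some $a>0$.
* (Reverse Urysohn inequality, from the work of Figiel, Tomczak-Jaegermann, Lewis and Pisier.) After a volume-preserving linear map, the support function $h_D(u)=\max_{y\in D}u'y$ satisfies
$$Eh_D(\gamma)\le C\sqrt d\,(\log d)\,(\operatorname{vol}D/\omega_d)^{1/d},$$
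where $\gamma$ is a standard normal vector.

**Theorem 4.1.** *For all large $d$,*
$$\left(c\sqrt{\frac d{\log\log d}}\right)^d\le N_d\le\big(200\sqrt d\big)^d$$
*and*
$$c\sqrt{\frac d{\log\log d}}\le M_d\le C\sqrt d\,\log^2d.$$
*The lower bounds remain valid if only even, real-analytic, strongly log-concave targets are considered, and the preconditioner may depend on the whole target.*

*Proof.* The lower bounds follow from Theorem 3.2 with $k=1$, since $\#S_M<(2M+1)^d$.

*Upper bound for $N_d$.* By the mean value theorem of Siegel (1945), for every nonnegative integrable $f$ there is a lattice $\Lambda$ of determinant one with $\sum_{z\in\Lambda\setminus\{0\}}f(z)\le\int f$. Apply this to $f=\phi_1+I_B$, whose integral is $1+\omega_d<2$. The resulting lattice has no nonzero point $z$ in $B$, since $\pm z$ would contribute at least $2$. It also satisfies
$$\Theta_\Lambda(1)\le1+\omega_d+(2\pi)^{-d/2}\le5/4.$$

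Put $S=(\Lambda\cap48dB)\setminus\{0\}$ and $s=48\sqrt d$. Every $z\in S$ has $\phi_s(z)\ge(2\pi es^2)^{-d/2}$. Hence, for large $d$,
$$\#S\le\Theta_\Lambda(s)\,(2\pi es^2)^{d/2}\le(200\sqrt d)^d.$$

Given $K$, apply a linear map so that $\operatorname{vol}K=\operatorname{vol}(2B)$ and $aB\subset D\subset a\sqrt dB$. The Rogers–Shephard inequality gives $a\le8$. With probability at least $1-e^{-d/2}$, the operator norm of $G$ is at most $3\sqrt d$, and then $2GD\subset48dB$. By Lemma 4.1 with $r=1$, there is an invertible $G$ such that $S$ illuminates $GK$. Thus $S$ is universal.

*Upper bound for $M_d$.* Take $\Lambda=\mathbb Z^d$ and $r=\sqrt{\log d}$. By (13),
$$\Theta_\Lambda(r)\le(1+3d^{-2\pi^2})^d\le5/4.$$
Given $K$, apply a linear map so that $\operatorname{vol}K=\operatorname{vol}(2rB)$ and the reverse Urysohn inequality holds for $D$. Since $\operatorname{vol}D\le\operatorname{vol}(8rB)$, we obtain
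$$\beta:=Eh_D(\gamma)\le C\sqrt d\,\log^{3/2}d.$$

Every $y\in D$ satisfies $\sqrt{2/\pi}\,\|y\|=E|\gamma'y|\le\beta$, so $h_D$ is $2\beta$-Lipschitz. Gaussian concentration gives
$$\Pr\big(h_D(\gamma)>\beta+4\beta\sqrt{\log d}\big)\le d^{-2}.$$
Apply this to each row of $G$. With probability at least $1-1/d$, we have $2GD\subset[-M,M]^d$ for an integer $M\le C\sqrt d\log^2d$ that depends only on $d$. By Lemma 4.1, $S_M$ illuminates $GK$ for some invertible $G$. ∎

## 5 Concluding remarks

The dependence of additive TMCMC on its coordinates cannot be removed by linear preconditioning, even for smooth, symmetric, strongly log-concave targets with a limiting contour shape. A guarantee of geometric ergodicity requires $(\frac12+o(1))\log_2d$ random bits per coordinate in the move-type, rather than one, and that many bits suffice. Adding multiplicative moves gives the guarantee without any preconditioning, because the contraction $x\mapsto\epsilon x$ points into every convex contour surrounding the origin. This is a theoretical reason to prefer the mixture that Dey and Bhattacharya (2016) found best in simulations.

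These results concern whether convergence is geometric, and they do not compare the rates of geometrically ergodic chains. The target in Theorem 3.2 is random, and the dimension at which the proof begins to apply is very large. We do not know the first dimension in which the sign vectors fail for a symmetric body. We have also not closed the gap of order $\sqrt{\log\log d}$ between the bounds on $N_d^{1/d}$, or the polylogarithmic gap between the bounds on $M_d$.

## Appendix

### A Minorization condition

Suppose that $S$ contains a basis $b_1,\dots,b_d$, and fix $R>0$. For $x,y\in RB$ we can write $y-x=\sum t_ib_i$ with $|t_i|\le T$, where $T$ does not depend on $x$ or $y$. The points $x+\sum_{i\le j}t_ib_i$ lie in a fixed ball, on which all acceptance probabilities are bounded below. The increment $t_ib_i$ is proposed with density at least $\inf_{(0,T]}g^{(1)}/\#S$ in $t_i$. A linear change of variables therefore gives $\delta>0$ such that
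$$P_S^d(x,E)\ge\delta\operatorname{vol}(E\cap RB)$$
for all $x\in RB$ and all Borel sets $E$.

Thus compact sets are small. Since $R$ is arbitrary, $P_S^n(x,E)>0$ for every $x$, every $n\ge d$ and every $E$ of positive volume. This proves irreducibility and aperiodicity.

The same argument applies to any mixture whose additive move-types span $\mathbb R^d$. For RWMH with a nonsingular normal proposal, the minorization holds in one step.

### B Proof of Lemma 4.1

Following a classical strategy for lattice coverings (Rogers, 1959), we first cover a large part of space and then enlarge the body. Here the lattice is fixed and the randomness is in $G$.

Let $X,X'$ be independent and uniform on $K$, and independent of $G$. The vector $Y=X-X'$ has a continuous density bounded by $1/\operatorname{vol}K$. For fixed invertible $G$, let $f_G$ be the continuous density of $GY$. Let $F_G$ be the density of $GX$ modulo $\Lambda$ on the torus $\mathbb T=\mathbb R^d/\Lambda$, which has volume one. Unfolding the integral gives
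$$\int_{\mathbb T}F_G^2=\sum_{z\in\Lambda}f_G(z)=\frac1{\operatorname{vol}(GK)}+Q,\qquad Q=\sum_{z\in\Lambda\setminus\{0\}}f_G(z).\tag{14}$$

Both $z\mapsto Ef_G(z)$ and $z\mapsto E\phi_{\|Y\|}(z)$ are densities of the unconditional law of $GY$, so they agree almost everywhere. The first is lower semicontinuous by Fatou's lemma. The second is continuous away from $0$ by dominated convergence. Hence $Ef_G(z)\le E\phi_{\|Y\|}(z)$ at every $z\ne0$, and
$$EQ\le E\sum_{z\in\Lambda\setminus\{0\}}\phi_{\|Y\|}(z).$$

The event $\|Y\|\ge r$ contributes at most $\Theta_\Lambda(r)$ to the right side, by (13). For $s<r$ and $\|z\|\ge1$ we have
$$\phi_s(z)\le(r/s)^d\,e^{-(s^{-2}-r^{-2})/2}\,\phi_r(z).$$
Integrating in polar coordinates, the event $\|Y\|<r$ contributes at most
$$\Theta_\Lambda(r)\,\frac{d\,\omega_dr^d}{\operatorname{vol}K}\int_0^re^{-(s^{-2}-r^{-2})/2}\,\frac{ds}s\le\Theta_\Lambda(r)\,d\,2^{-d}r^2,$$
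where the integral is bounded by substituting $u=s^{-2}$. Thus $EQ\le\frac54(1+d^32^{-d})$, and Markov's inequality gives
$$\Pr(Q\ge7/4)\le5/7+o(1).$$

Next, $(\det G)^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_d$ variables, so $|\det G|^{1/d}/\sqrt d\to e^{-1/2}$ in probability. Since $\sqrt d\,\omega_d^{1/d}\to\sqrt{2\pi e}$ and $r\ge1$, we have
$$\operatorname{vol}(GK)\ge2^d\omega_d|\det G|>4$$
with probability $1-o(1)$. Both error terms depend only on $d$. For large $d$, the integral in (14) is therefore less than $2$ with probability at least $1/4$.

On this event, the Cauchy–Schwarz inequality shows that the image $\Omega$ of $\operatorname{int}(GK)$ in $\mathbb T$ has measure greater than $1/2$. For every $x\in\mathbb T$, the sets $\Omega$ and $x-\Omega$ must then meet, so $\Omega+\Omega=\mathbb T$. By convexity,
$$\operatorname{int}(2GK)+\Lambda=\mathbb R^d.$$
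In particular, for each $x\in\partial(2GK)$ there is $z\in\Lambda$ with $x+z\in\operatorname{int}(2GK)$. This $z$ is nonzero, belongs to $2G(K-K)$ and illuminates $x$. Since illumination is unaffected by dilation, the lemma follows. ∎
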